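\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand\tr{\textnormal{tr}}
\newcommand\opt{\textnormal{opt}}
\newcommand\bone{\mathbf{1}}
\newcommand\ii{\mathrm{i}}
\newcommand\e{\mathrm{e}}
\newcommand\T{\mathbb{T}}
\newcommand\cH{\mathcal{H}}
\newcommand\cR{\mathcal{R}}
\newcommand\cU{\mathcal{U}}
\newcommand\cV{\mathcal{V}}
\newcommand\cW{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Explicit inverse of almost Toeplitz band matrix with\\ uniform row sum bounds in autoregressive modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an invertibility criterion and the explicit inverse for every real symmetric matrix with $2p+1$ diagonals which is Toeplitz apart from its first and last $p\times p$ diagonal blocks. The formula uses Chebyshev polynomials of the second kind of one $p\times p$ matrix, and the case $p=1$ contains a theorem of Tan. Such matrices arise when a stationary AR($p$) signal is observed in white noise. For this model, and more generally for stationary invertible ARMA signals of orders at most $p$, we prove that every absolute row sum of the inverse is at most $p\{7\log(p+1)+23\}$ divided by the minimum of the symbol. This holds for all sample sizes, coefficients and signal-to-noise ratios. The order $p\log p$ is optimal for ARMA signals, and is optimal up to the logarithm for AR signals. In both classes, the worst case of the mean absolute row sum has order exactly $p$.
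\\[2mm]
Mathematics subject classification: 15A09, 15A60, 15B05, 62M10
\end{abstract}

\section{Introduction}
Band matrices with constant diagonals describe stationary dependence of finite range, and boundary conditions usually alter their corners. Tan (2019) considered the tridiagonal matrix with diagonal $(d,c,\dots,c,d)$ and off-diagonal elements $-b=\mp1$. Her main theorem decides when this matrix is invertible and writes the inverse as $u_iv_j$ for $i\le j$, with factors built from Chebyshev polynomials. From it she obtained row sums, traces, and bounds on the row sums for the AR(1) plus noise model. Tridiagonal matrices with other corners are inverted by Dow (2003), Yueh and Cheng (2008) and Encinas and Jim\'enez (2018). Kurmanbek et al.\ (2021, 2024) bound the absolute row sums of the inverse for Tan's matrix and for particular seven-diagonal matrices.

For general bandwidth, Asplund (1959) found the low rank structure of the inverse. Toeplitz band matrices with unaltered corners can be inverted in terms of the zeros of the symbol (Trench, 1985; Dow, 2003; Maximenko and Moctezuma-Salazar, 2017), and exact inverses of ARMA covariance matrices are given by Zinde-Walsh (1988) and Inoue (2023). Elouafi (2014) writes symmetric band Toeplitz determinants through Chebyshev polynomials. With altered corners, determinants are studied by B\"ottcher et al.\ (2015) and Tierz (2026), and eigenvectors by Cobanera et al.\ (2017). Exact formulas do not readily show how large the row sums are, since the inverse has no fixed sign pattern once there are five diagonals. The general decay estimate of Demko et al.\ (1984) gives a bound, but it grows with the condition number.

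Let $T_n(f)$ be the $n\times n$ Toeplitz matrix of Fourier coefficients of a function $f$ on the unit circle $\T$. Let $a(z)=\sum_{|k|\le p}a_{|k|}z^k$ have real coefficients, with $p\ge1$ and $a_p\ne0$. For $n\ge p$, put $S=[e_1,\dots,e_p]$ and $\tilde S=[e_n,\dots,e_{n-p+1}]$, where the $e_i$ are coordinate vectors. The subject of this article is
\begin{equation}\label{band}
Q=T_n(a)-SES^T-\tilde SF\tilde S^T,
\end{equation}
where $E$ and $F$ are arbitrary real symmetric $p\times p$ matrices. Tan's matrix has $p=1$, $a_0=c$, $a_1=-b$ and $E=F=c-d$.

Theorem \ref{thm_inv} extends her theorem to all matrices \eqref{band}. It does not use the zeros of $a$, which may be multiple or lie on $\T$. Unlike a Woodbury update of the Toeplitz formulas, it does not need $T_n(a)$ to be invertible. The larger part of the work concerns the size of the inverse. For the signal plus noise matrices of Section \ref{sec_appl}, and for Toeplitz matrices with positive even rational symbol, Theorem \ref{thm_bds} bounds the absolute row sums by $O(p\log p)$ over the minimum of the symbol. Neither $n$ nor the condition number enters, and we know of no earlier bound of this kind for general $p$. Theorem \ref{thm_low} shows that the order is optimal for ARMA signals. For AR signals our lower bound is $\lfloor p/2\rfloor$, so a logarithmic gap remains there.

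Sections \ref{sec_inv}--\ref{sec_bds} treat the inverse, its row sums, its trace and the bounds in turn. Section \ref{sec_eg} returns to the statistical model. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute row sum and $\|\cdot\|_\T$ for the maximum modulus on $\T$.

\section{Applications}\label{sec_appl}
Suppose the real polynomial $\phi(z)=1-\phi_1z-\dots-\phi_pz^p$ has no zeros in $|z|\le1$. Then $n$ consecutive values of the associated AR($p$) process, with unit innovation variance, have covariance matrix $T_n(|\phi|^{-2})$. For $n\ge p$, its inverse is (Galbraith and Galbraith, 1974)
\begin{equation}\label{ARprec}
\Lambda=T_n(|\phi|^2)-S\Phi^2S^T-\tilde S\Phi^2\tilde S^T,\qquad \Phi=[\phi_{k+l-1}]_{k,l=1}^p,
\end{equation}
where $\phi_k=0$ for $k>p$. If the process is observed in white noise with signal-to-noise ratio $\gamma$, the matrix to be inverted is $\gamma I+\Lambda$. For $\phi_p\neq0$ this has the form \eqref{band}, with $a=\gamma+|\phi|^2$ and $E=F=\Phi^2$. Our bounds hold for a wider class of signals.

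\begin{definition}\label{def_spn}
Let $\cR_p$ be the set of ratios of two strictly positive cosine polynomials of degree at most $p$, regarded as functions on $\T$. A signal plus noise matrix of degree $p$ is a matrix
\begin{equation}\label{spn}
Q=\gamma I+T_n(\chi)^{-1},\qquad \chi\in\cR_p,\quad\gamma>0,\quad n\ge1.
\end{equation}
Its symbol is $a=\gamma+1/\chi$, and $a_*=\min_\T a>\gamma$.
\end{definition}
\noindent By the Fej\'er--Riesz theorem, $\cR_p$ consists of the spectral densities of stationary invertible ARMA processes with both orders at most $p$. The AR case is $\chi=|\phi|^{-2}$.

A second example is Whittaker--Henderson smoothing, where $Q=\gamma I+\nabla^T\nabla$ and $\nabla$ is the $(n-p)\times n$ matrix of $p$th differences. Direct multiplication shows that $\nabla^T\nabla$ is the right side of \eqref{ARprec} for $\phi(z)=(1-z)^p$. The case $p=2$ is the Hodrick--Prescott filter, whose weights were found by de Jong and Sakarya (2016) and Cornea-Madeira (2017).

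\section{Inverse of band matrix}\label{sec_inv}
Let $U_i$ be the Chebyshev polynomials of the second kind, so that $U_{-2}=-1$, $U_{-1}=0$ and $U_{i+1}(x)=2xU_i(x)-U_{i-1}(x)$. We reduce the difference equation of order $2p$ behind $Q$ to a vector equation of order two. Its coefficient matrix $C$ is a variant of the colleague matrix of Good (1961).

\begin{definition}\label{def_B}
Set $a_k=0$ for $k>p$. Let $Z$ be the $p\times p$ matrix with ones on the subdiagonal and zeros elsewhere, and let
\[
H=[a_{k+l-1}]_{k,l=1}^p,\qquad C=Z+Z^T-a_p^{-1}e_p\,(a_0-a_2,\ a_1-a_3,\ \dots,\ a_{p-1}-a_{p+1}).
\]
For $i\ge0$, let $\beta_i(E)$ be the first row of
\[
B_i(E)=U_{i-1}(C/2)(I-Z^2)^{-1}(I-ZH^{-1}E)-U_{i-2}(C/2)(I-Z^2)^{-1}(Z-H^{-1}E).
\]
Finally, let $W=(FZ-H)B_{n+1}(E)+(HZ-F)B_n(E)$.
\end{definition}
\noindent The matrix $H$ is invertible, as it has $a_p$ on the antidiagonal and zeros below.

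\begin{lemma}\label{lem_de}
Let $\cU$ be the $n\times p$ matrix with rows $\beta_1(E),\dots,\beta_n(E)$. Then $S^T\cU=I$ and $Q\cU=\tilde SW$.
\end{lemma}
\begin{proof}
Fix $\xi\in\mathbb R^p$. As $a_p\neq0$, there is a unique sequence $(x_i)_{i\in\mathbb Z}$ with
\begin{equation}\label{de}
\sum_{|k|\le p}a_{|k|}x_{i+k}=0\quad(i\in\mathbb Z),\qquad (x_1,\dots,x_p)^T=\xi,\quad (x_0,\dots,x_{1-p})^T=-H^{-1}E\xi.
\end{equation}
Put $y_i^{(0)}=0$ and $y_i^{(k)}=x_{i-k+1}+x_{i-k+3}+\dots+x_{i+k-1}$ for $k\ge1$. Then $y_i^{(1)}=x_i$ and
\[
x_{i+k}+x_{i-k}=y_i^{(k+1)}-y_i^{(k-1)},\qquad y_{i+1}^{(k)}+y_{i-1}^{(k)}=y_i^{(k+1)}+y_i^{(k-1)}\qquad(k\ge1).
\]
By the first identity, the equation in \eqref{de} reads $a_py_i^{(p+1)}=-\sum_{k=1}^p(a_{k-1}-a_{k+1})y_i^{(k)}$. The second then shows that $y_i=(y_i^{(1)},\dots,y_i^{(p)})^T$ satisfies $y_{i+1}+y_{i-1}=Cy_i$. Hence $y_i=U_{i-1}(C/2)y_1-U_{i-2}(C/2)y_0$ for $i\geq0$. Cancelling common terms gives
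\begin{equation}\label{windows}
y_{i+1}-Zy_i=(x_{i+1},\dots,x_{i+p})^T,\qquad y_i-Zy_{i+1}=(x_i,\dots,x_{i-p+1})^T.
\end{equation}
Solving \eqref{windows} at $i=0$ for $y_0$ and $y_1$, we find $y_i=B_i(E)\xi$. Thus $\cU\xi=(x_1,\dots,x_n)^T$ and $S^T\cU=I$.

Row $i$ of $Q\cU\xi$ differs from the vanishing sum in \eqref{de} by the terms with index outside $1,\dots,n$ and by the corner terms. Therefore
\[
Q\cU\xi=-S\{H(x_0,\dots,x_{1-p})^T+E\xi\}-\tilde S\{H(x_{n+1},\dots,x_{n+p})^T+F(x_n,\dots,x_{n-p+1})^T\}.
\]
The first bracket is zero, and the second is $-W\xi$ by \eqref{windows} at $i=n$.
\end{proof}

\begin{theorem}\label{thm_inv}
Let $Q$ be of the form \eqref{band}. Then
\[
\det Q=(-1)^{p(n-p)+p(p-1)/2}\,a_p^{\,n-p}\det W,
\]
so $Q$ is invertible exactly when $\det W\ne0$. In that case $Q^{-1}$ is symmetric and $Q^{-1}_{ij}=u_iv_j$ for $i\le j+p-1$, where
\[
u_i=\beta_i(E),\qquad v_j=W^{-1}\beta_{n+1-j}(F)^T\qquad(i,j=1,\dots,n).
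\]
\end{theorem}
\begin{proof}
The corners do not affect elements with $|i-j|\ge p$, so $Q_{i,i+p}=a_p$ and $Q_{ij}=0$ for $j>i+p$. By Lemma \ref{lem_de}, $[\cU,e_{p+1},\dots,e_n]$ has determinant one and
\[
Q\,[\cU,e_{p+1},\dots,e_n]=\begin{bmatrix}0&A\\ JW&*\end{bmatrix},
\]
where $J$ reverses the order of $p$ rows and $A$ is lower triangular with diagonal $a_p$. This gives the determinant.

Suppose $x\in\mathbb R^n$ satisfies the first $m\le n-p$ equations of $Qx=0$. So does $x-\cU S^Tx$, whose first $p$ elements vanish. Forward substitution yields
\begin{equation}\label{forward}
x_i=\beta_i(E)S^Tx\qquad(i\le m+p).
\end{equation}
Let $Q$ be invertible. Lemma \ref{lem_de} gives $Q^{-1}\tilde S=\cU W^{-1}$, so $S^TQ^{-1}\tilde S=W^{-1}$. The columns of $Q^{-1}S$ satisfy the last $n-p$ equations of $Qx=0$. Reversing the indices interchanges $E$ and $F$, so \eqref{forward} implies $e_j^TQ^{-1}S=\beta_{n+1-j}(F)\tilde S^TQ^{-1}S$ for all $j$. Transposing, we get $S^TQ^{-1}e_j=v_j$. Now apply \eqref{forward} to $x=Q^{-1}e_j$ with $m=\min(j-1,n-p)$.
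\end{proof}

\begin{remark}
For Tan's matrix, put $\lambda=c-d$ and $\hat\beta_i=U_i(c/2)-\lambda U_{i-1}(c/2)$. Then $C=bc$, $B_i=b^{i-1}\hat\beta_{i-1}$ and $W=b^{n-1}(d\hat\beta_{n-1}-\hat\beta_{n-2})$, which is Theorem 1 of Tan (2019). For general $p$, repeated squaring in the Chebyshev recurrence gives any element of $Q^{-1}$ in $O(p^3\log n)$ arithmetic operations.
\end{remark}

\section{Row sums of the inverse}
The signed row sums depend only on the first and last $p$ columns of $Q^{-1}$.

\begin{theorem}\label{thm_row}
Let $Q$ in \eqref{band} be invertible, with $a(1)\ne0$, and let $\bone$ denote a vector of ones. Row $i$ of $Q^{-1}$ has sum
\[
s_i=\frac{1+v_i^T(H+E)\bone+u_iW^{-1}(H+F)\bone}{a(1)}.
\]
\end{theorem}
\begin{proof}
We have $Q\bone=a(1)\bone-S(H+E)\bone-\tilde S(H+F)\bone$. Multiply on the left by $e_i^TQ^{-1}$, and use $e_i^TQ^{-1}S=v_i^T$ and $e_i^TQ^{-1}\tilde S=u_iW^{-1}$.
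\end{proof}

\section{Trace of the inverse}\label{sec_tr}
For uniform estimates we need a second representation of the inverse, built from contractions. In this section and the next, rows and columns are numbered from zero, and infinite matrices act on $\ell^2(\{0,1,\dots\})$.

\begin{definition}\label{def_g}
Let $f\in\cR_p$ with $f\ge1$. Put $\eta=\max_\T(1-1/f)$ and $\kappa=\min(1,3\eta/2)$. Write $1/f=|g|^2$, where $g=\vartheta/\theta=\sum_{t\ge0}g_tz^t$ and $\vartheta,\theta$ are real polynomials of degree at most $p$ with no zeros in $|z|\le1$. Let $c_t$ be the Fourier coefficients of $1/f$. Let $\cV$ be the space of real sequences $(y_t)_{t\ge1}$ with $\sum_{k=0}^p\theta_ky_{t-k}=0$ for $t>p$, and let $\cH(y)=[y_{j+k+1}]_{j,k\ge0}$.
\end{definition}

The space $\cV$ has dimension $p$ and its members decay geometrically. It is invariant under $(y_t)\mapsto(y_{t+1})$ and contains $(g_t)_{t\ge1}$. Hence it contains $(\sum_{s\ge0}r_sg_{t+s})_{t\ge1}$ for every $r\in\ell^2$, and in particular $(c_t)_{t\ge1}$. The norm of a Toeplitz or Hankel matrix is at most the maximum modulus of a function that generates it. Applied to $g$ and to $1/f-1+\eta/2$, this gives
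\begin{equation}\label{hnorms}
\|\cH(g)\|\le1,\qquad\|\cH(c)\|\le\eta/2.
\end{equation}
The next property rests on a trace norm argument known in systems theory (Boyd and Doyle, 1987).

\begin{property}\label{prop_h}
If $y\in\cV$ and $h=\|\cH(y)\|$, then $t|y_t|\le ph$ for all $t\geq1$, $\sum_t|y_t|\le2ph$ and $\sum_tty_t^2\le ph^2$.
\end{property}
\begin{proof}
The columns of $\cH(y)$ lie in $\cV$, so its rank is at most $p$ and its trace norm is at most $ph$. The trace norm bounds the sum of the moduli of any elements taken from distinct rows and distinct columns. An antidiagonal gives the first claim. The diagonal and the superdiagonal together give the second. The third sum is the squared Frobenius norm.
\end{proof}

Let $G$ be the infinite lower triangular Toeplitz matrix with first column $(g_0,g_1,\dots)^T$. Then $\|G\|\le1$, and $G^{-1}$ is the corresponding matrix for $1/g$. Let $K=\cH(g)$, and let $P:\mathbb R^n\to\ell^2$ extend a vector by zeros. Let $\Pi$ be the orthogonal projection onto $\cW=\{G^Tx:x\in\ell^2,\ P^Tx=0\}$. The first identity below is a form of the projection formula of Inoue (2023, Section 3).

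\begin{lemma}\label{lem_dec}
We have $T_n(f)^{-1}=P^TG(I-\Pi)G^TP$, and
\begin{equation}\label{D}
D=T_n(1/f)-T_n(f)^{-1}=P^T(K^2+G\Pi G^T)P
\end{equation}
is positive semidefinite of rank at most $2p$. Moreover $\|K\|\le\kappa$. If $w\in\cW$, then $\|P^Tw\|\le\kappa\|w\|$, and there is $y\in\cV$ with $w_j=y_{n-j}$ for $0\le j<n$.
\end{lemma}
\begin{proof}
With $A=G^{-1}P$ we have $T_n(f)=A^TA$ and $\ker A^T=\cW$. Hence $AT_n(f)^{-1}A^T=I-\Pi$, which gives the first identity. Comparing elements shows that $[c_{j-k}]=GG^T+K^2$, and \eqref{D} follows.

If $w=G^Tx$ with $P^Tx=0$, then $w_j=y_{n-j}$ for $j<n$, where $y_t=\sum_{s\ge0}g_{t+s}x_{n+s}$. Thus $y\in\cV$ and $\|P^Tw\|\le\|K\|\|x\|\le\|K\|\|G^{-1}\|\|w\|$. As $G$ is lower triangular, $P^TGw$ depends only on $P^Tw$. So $P^TG\Pi$, like $K$, has rank at most $p$.

The identity $g=|g|^2/\bar g$ on $\T$ gives $K=\cH(c)G^{-1}$. Since $1\le\|G^{-1}\|\le(1-\eta)^{-1/2}$,
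\[
\|K\|\le\|K\|\|G^{-1}\|\le\eta/(2-2\eta).
\]
This is at most $3\eta/2$ if $\eta\le2/3$. If $\eta>2/3$, then $\kappa=1$ and both norm bounds are immediate.
\end{proof}

For a signal plus noise matrix \eqref{spn}, take $f=1+\gamma\chi\in\cR_p$. Then $1-1/f=\gamma/a$, so $\eta=\gamma/a_*$, and
\begin{equation}\label{link}
\gamma Q^{-1}=I-T_n(f)^{-1}=T_n(\gamma/a)+D.
\end{equation}
Since $T_n(\chi)\le\|\chi\|_\T I$, we have $Q\ge a_*I$. Both terms on the right of \eqref{link} are positive semidefinite, so both have norm at most $\eta$. By Lemma \ref{lem_dec},
\begin{equation}\label{Dsmall}
0\le\tr(D)\le2p\eta,\qquad\sum\nolimits_{i,j}D_{ij}^2\le2p\eta^2.
\end{equation}

\begin{theorem}\label{thm_tr}
Let $Q$ be a signal plus noise matrix of degree $p$, and let $m_k$ be the mean of $a^{-k}$ over $\T$. Then
\[
0\le\tr(Q^{-1})-nm_1\le\frac{2p}{a_*},\qquad-\frac{p}{2a_*^2}\le\tr(Q^{-2})-nm_2\le\frac{4p}{a_*^2}.
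\]
\end{theorem}
\begin{proof}
The first claim follows from \eqref{link} and \eqref{Dsmall}. Put $A=T_n(\gamma/a)$. Then $\gamma^2\tr(Q^{-2})-\tr(A^2)=\tr\{D(\gamma Q^{-1}+A)\}$ lies in $[0,4p\eta^2]$. Also $n\gamma^2m_2-\tr(A^2)=2\sum_{t\ge1}\min(t,n)c_t^2$ lies in $[0,p\eta^2/2]$, by Property \ref{prop_h} and \eqref{hnorms}.
\end{proof}

\section{Bounds for row sums of the inverse}\label{sec_bds}
We keep the notation of Definition \ref{def_g} and write $g^{[i]}(z)=\sum_{t=0}^ig_tz^t$. Two lemmas prepare for Theorem \ref{thm_bds}. The first is related to the estimates of Garsia and Sawyer (1964) for functions which take each value few times. We prove it with a de la Vall\'ee Poussin kernel.

\begin{lemma}\label{lem_partial}
For all $i\ge0$, $\|g^{[i]}\|_\T\le L$, where $L=5/2+\log(p+1)$.
\end{lemma}
\begin{proof}
Let $M=\lceil(i+1)/p\rceil$ and $N=i+M$, so that $N/M\le p+1$. Consider
\[
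k(z)=M^{-1}(1+z^{-1}+\dots+z^{1-M})(1+z+\dots+z^{N-1})=\sum\nolimits_tk_tz^t.
\]
Here $k_t=1$ for $0\le t\le i$ and $k_{i+s}=\max(1-s/M,0)$ for $s\ge1$. For $|\omega|\le\pi$, we have $|k(\e^{\ii\omega})|\le\min\{N,\pi/|\omega|,\pi^2/(M\omega^2)\}$. Splitting the integral at $\pi/N$ and $\pi/M$ shows that the mean of $|k|$ is at most $2+\log(N/M)$. As $\|g\|_\T\le1$, this also bounds the convolution $\sum_{t\ge0}k_tg_tz^t$ on $\T$. By Property \ref{prop_h}, the convolution differs from $g^{[i]}$ by at most
\[
\sum_{s=1}^{M-1}\Big(1-\frac sM\Big)\frac p{i+s}\le\frac{(M-1)p}{2(i+1)}\le\frac12.\qedhere
\]
\end{proof}

The second lemma uses a small polynomial with a prescribed zero, as constructed by Hal\'asz (1983) and Lachance et al.\ (1979). Products of such polynomials were used to bound exponential sums by Denisov (2016); see also Erd\'elyi (2017). We include a proof of the form that we need.

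\begin{lemma}\label{lem_end}
If $y\in\cV$ and $N\ge1$, then $y_N^2\le N^{-1}p^2(\log16)\sum_{t=1}^Ny_t^2$.
\end{lemma}
\begin{proof}
This is trivial for $N\le p$, so let $M=\lceil N/p\rceil\ge2$. Put $\sigma=\cos\{\pi/(2M)\}$ and $\tau(\omega)=\cos(M\alpha)$, where $\alpha=\arccos\{\sigma\cos(\omega/2)\}$. As $\tau$ is a Chebyshev polynomial of the first kind in $\sigma\cos(\omega/2)$, we have $\tau=\sum_{k=0}^M\tau_k\e^{\ii(k-M/2)\omega}$ with $\tau_0=\sigma^M/2$. Thus
\[
R_M(\e^{\ii\omega})=\sigma^{-M}\e^{\ii M\omega/2}\Big(\tau+\frac{2\ii}M\tau'\Big)=\sigma^{-M}\sum_{k=0}^{M}\Big(2-\frac{2k}M\Big)\tau_k\e^{\ii k\omega}
\]
defines a polynomial of degree at most $M-1$ with $R_M(0)=1$. Since $\tau(0)=\tau'(0)=0$, we have $R_M(1)=0$. Since $|\alpha'|\le1/2$, we have $\|R_M\|_\T\le\sigma^{-M}\le4^{1/M}$. The last step holds because $x^{-2}\log\sec x$ increases on $(0,\pi/4]$.

Let $\zeta_1,\dots,\zeta_q$ be the zeros of $\theta$, so that $q\le p$ and $|\zeta_l|>1$. Put $R(z)=\prod_lR_M(z/\zeta_l)=\sum_kr_kz^k$. Then $r_0=1$, $\deg R\le p(M-1)\le N-1$ and $\|R\|_\T\le4^{p^2/N}$. Moreover, $\theta$ divides $R$ with a quotient of degree at most $q(M-2)\le N-1-p$. The recurrence defining $\cV$ therefore gives $\sum_kr_ky_{N-k}=0$. By Parseval's identity and the Cauchy--Schwarz inequality,
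\[
y_N^2\le(16^{p^2/N}-1)\sum_{t<N}y_t^2,\quad\text{that is,}\quad y_N^2\le(1-16^{-p^2/N})\sum_{t\le N}y_t^2.
\]
Now use $1-\e^{-x}\le x$.
\end{proof}

\begin{theorem}\label{thm_bds}
If $Q$ is a signal plus noise matrix of degree $p$, then
\[
\|Q^{-1}\|_\infty\le\frac{p\{7\log(p+1)+23\}}{a_*},\qquad\frac1n\sum_{i,j}|Q^{-1}_{ij}|\le\frac{2p+1+\sqrt{2p}}{a_*}.
\]
Moreover, $\|T_n(f)^{-1}\|_\infty\le p\{5\log(p+1)+16\}/\min_\T f$ for all $f\in\cR_p$ and $n\ge1$.
\end{theorem}
\begin{proof}
Let $f\ge1$ and $0\le i<n$. We bound row $i$ of each term in \eqref{D}.

Row $i$ of $K^2$ is the sequence $x\in\cV$ with $x_t=\sum_sg_{t+s}r_s$, where $r_s=g_{i+1+s}$. The function $r(z)=\sum_sr_sz^s=z^{-i-1}(g-g^{[i]})$ has modulus at most $1+L$ on $\T$, by Lemma \ref{lem_partial}. The matrix $\cH(x)$ is the product of $K$ and the lower triangular Toeplitz matrix of $r$. Hence Property \ref{prop_h} gives
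\begin{equation}\label{term1}
\sum\nolimits_j|(K^2)_{ij}|\le2p\kappa(1+L).
\end{equation}

Next let $w\in\cW$, and take $y\in\cV$ as in Lemma \ref{lem_dec}. The filtered sequence $\tilde y_t=\sum_{l=0}^ig_ly_{t+l}$ is again in $\cV$, and
\[
\tilde y_t=\sum_{l=0}^ig_lw_{n-t-l}\quad(1\le t\le n-i),\qquad\tilde y_{n-i}=(Gw)_i.
\]
So $\tilde y_1,\dots,\tilde y_{n-i}$ are distinct terms of the convolution of $(g_0,\dots,g_i)$ with $P^Tw$. Their Euclidean norm is at most $\|g^{[i]}\|_\T\|P^Tw\|\le L\kappa\|w\|$. We apply Lemma \ref{lem_end} to $\tilde y$ with $N=n-i$, and take the supremum over unit vectors $w\in\cW$. This gives
\begin{equation}\label{term2}
\|G\Pi G^Te_i\|\le\|\Pi G^Te_i\|\le p\kappa L\sqrt{\frac{\log16}{n-i}}.
\end{equation}

The matrix $D$ is centrosymmetric, so it suffices to consider $i\le(n-1)/2$. By \eqref{term2} and the Cauchy--Schwarz inequality, the first $n$ elements in row $i$ of $G\Pi G^T$ then have absolute sum at most $p\kappa L\sqrt{2\log16}\le2.36\,p\kappa L$. Together with \eqref{term1}, this yields
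\[
\|D\|_\infty\le p\kappa(2+4.36L)=p\kappa\{12.9+4.36\log(p+1)\}.
\]
By Property \ref{prop_h} and \eqref{hnorms}, $\sum_{t\ne0}|c_t|\le2p\eta$. Therefore $\|T_n(1/f)\|_\infty\le2p+1$ and $\|T_n(1-1/f)\|_\infty\le(2p+1)\eta$.

The bound on $\|Q^{-1}\|_\infty$ now follows from \eqref{link}, with $\kappa\le3\eta/2$ and $\eta=\gamma/a_*$. The bound on the mean follows in the same way, since $\sum_{i,j}|D_{ij}|\le n\eta\sqrt{2p}$ by \eqref{Dsmall}. For the last claim, scale $f$ to have minimum one, and use \eqref{D} with $\kappa\le1$.
\end{proof}

For $p=1$, the bounds of Tan (2019) on the signed row sums have better constants. The content of Theorem \ref{thm_bds} is its uniformity and its growth in $p$, for which we now give lower bounds.

\begin{theorem}\label{thm_low}
Let $p\ge1$.
\begin{enumerate}
\item[(i)] The supremum of $a_*\|Q^{-1}\|_\infty$ over signal plus noise matrices of degree $p$ is at least $p\log(p+1)/250$. So is the supremum of $(\min_\T f)\|T_n(f)^{-1}\|_\infty$ over $f\in\cR_p$ and $n\geq1$.
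\item[(ii)] The supremum of $a_*n^{-1}\sum_{i,j}|Q^{-1}_{ij}|$ over signal plus noise matrices with an AR signal of order at most $p$ is at least $\lfloor p/2\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts use the fact that a monotone sequence $(\rho_j)$ in $(0,1)$ satisfies
\begin{equation}\label{tele}
\sum\nolimits_j|\rho_{j+1}^t-\rho_j^t|\le1\qquad(t\ge0).
\end{equation}

(i) Constant symbols suffice if $p\le2$. Otherwise let $m=\lfloor p/3\rfloor\ge p/5$ and $\rho_j=1-\delta^j$, with $0<\delta<1$. We combine Fej\'er's polynomial with a Blaschke product:
\[
g(z)=\frac12+\frac1{20}\sum_{k=1}^m\frac{z^{m-k}-z^{m+k}}k+\frac{R(z)}5,\qquad R(z)=\prod_{k=1}^m\frac{\rho_{2k}-z}{1-\rho_{2k}z}.
\]
The classical bound $|\sum_{k\le m}k^{-1}\sin k\omega|<2$ gives $|g-1/2|\le2/5$ for $|z|\le1$. Hence $f=|g|^{-2}>1$, both $f$ and $\chi=f-1$ are in $\cR_p$, and $g$ is as in Definition \ref{def_g}. Take $\gamma=1$. By \eqref{link}, $Q^{-1}$ and $-T_n(f)^{-1}$ agree off the diagonal. By Lemma \ref{lem_dec} and \eqref{term2}, the $(m,m+t)$ element of $T_n(f)^{-1}$ tends to $x_t=\sum_{l=0}^mg_lg_{l+t}$ as $n\to\infty$. Both suprema are therefore at least $\sum_{t\ge1}|x_t|$. By \eqref{tele}, this is at least $\sum_{j=1}^{2m}|X(\rho_{j+1})-X(\rho_j)|$, where
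\[
X(\rho)=\sum_{t\ge1}x_t\rho^t=\sum_{l=0}^mg_l\rho^{-l}\{g(\rho)-g^{[l]}(\rho)\}.
\]
Let $\delta\to0$. Then $R\to1$ locally uniformly in $|z|<1$. So each $g_l$ converges, and $g_0+\dots+g_m\to(14+h_m)/20$, where $h_m=\sum_{k\le m}1/k$. For even $j\le2m$ we have $R(\rho_j)=0$. For odd $j$ we have $|R(\rho_j)|\to1$, since its $k$th factor is $(\delta^j-\delta^{2k})/(\delta^j+\delta^{2k}-\delta^{j+2k})$. Apart from $R(\rho_j)$, every quantity in $X(\rho_j)$ has a limit independent of $j$. Consequently
\[
\sum_{j=1}^{2m}|X(\rho_{j+1})-X(\rho_j)|\to\frac{m(14+h_m)}{50}\ge\frac{p\log(p+1)}{250},
\]
because $h_m\ge\log(m+1)\ge\log(p+1)-\log3$.

(ii) We may assume $m=\lfloor p/2\rfloor\ge1$. Let $\omega_k=\delta^k$ and $\phi(z)=\prod_{k=1}^m(1-2z\cos\omega_k+z^2)$. Then $|\phi(\e^{\ii\omega})|=|Y(\omega)|$, where $Y(\omega)=\prod_k(2\cos\omega-2\cos\omega_k)$. Put $\ell_k=1/|Y'(\omega_k)|$, and let $\psi_t$ be the Fourier coefficients of $\psi=\gamma/(\gamma+|\phi|^2)$. Fix $\tau>0$ and substitute $\omega=\omega_k+x\sqrt\gamma$ in the Poisson integral of $\psi$. As $\gamma\to0$,
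\[
\sum_{t\in\mathbb Z}\psi_t\e^{\ii t\omega_k}\e^{-\tau|t|\sqrt\gamma}\to\int_{-\infty}^\infty\frac{\tau}{\pi(\tau^2+x^2)}\,\frac{\ell_k^2}{\ell_k^2+x^2}\,dx=\frac{\ell_k}{\ell_k+\tau}.
\]
The limit is justified by Scheff\'e's lemma, since the rescaled Poisson kernels converge pointwise to the Cauchy density and $0\le\psi\le1$. For $0<\tau_0<\dots<\tau_m$, \eqref{tele} now gives
\[
\liminf_{\gamma\to0}\sum_t|\psi_t|\ge\sum_{k=1}^m\Big(\frac{\ell_k}{\ell_k+\tau_{k-1}}-\frac{\ell_k}{\ell_k+\tau_k}\Big).
\]
As $\delta\to0$, we have $1/\ell_k\sim2\omega_k^{2(m-k)+1}\prod_{l<k}\omega_l^2$, so $\ell_k/\ell_{k+1}\sim\delta^{2(m-k)-1}=O(\delta)$ for $k<m$. With $\tau_0=\ell_1\delta^{1/2}$ and $\tau_k=\ell_k\delta^{-1/2}$ for $k\ge1$, the right side tends to $m$.

Given $\varepsilon>0$, we can thus fix $\delta$, $\gamma$ and $N$ with $\sum_{|t|\le N}|\psi_t|>m-\varepsilon$. This remains true when $\phi(z)$ is replaced by $\phi(rz)$ with $r<1$ close to one, and then the signal is stationary. By \eqref{link} and \eqref{Dsmall},
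\[
\sum_{|i-j|\le N}\gamma|Q^{-1}_{ij}|\ge(n-N)\sum_{|t|\le N}|\psi_t|-\sqrt{2p(2N+1)n}.
\]
Divide by $n$, let $n\to\infty$, and recall that $a_*>\gamma$.
\end{proof}

\begin{remark}
Theorem \ref{thm_bds} has no analogue for arbitrary corners, even when $\|Q^{-1}\|$ is bounded. Let $A=I+M\Delta$, where $\Delta$ is the Laplacian of a path with $n-1$ vertices and $M>0$. Let $\xi=\{2(A^{-1})_{00}\}^{-1/2}$ and
\[
Q=\begin{bmatrix}1&-\xi e_0^T\\-\xi e_0&A\end{bmatrix},\quad\text{so that}\quad Q^{-1}=\begin{bmatrix}0&0\\0&A^{-1}\end{bmatrix}+2xx^T,\quad x=\begin{bmatrix}1\\\xi A^{-1}e_0\end{bmatrix}.
\]
Outside its $2\times2$ corners, $Q$ is Toeplitz with symbol $1+M|1-z|^2\ge1$. As $\|x\|^2\le3/2$, we have $\|Q^{-1}\|\le4$. Yet the first row of $Q^{-1}$ has sum $2(1+\xi)$, which tends to $2+\sqrt{2(n-1)}$ as $M\to\infty$. An arbitrarily small $a_2\neq0$ puts this example in the form \eqref{band} with $p=2$.
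\end{remark}

\section{Application to AR($p$) process with observational noise}\label{sec_eg}
Let $y=x+\epsilon$, where $x\sim N(\mu\bone,\sigma_x^2\Lambda^{-1})$ is a stationary AR($p$) process and $\epsilon\sim N(0,\sigma_\epsilon^2I)$ is independent of $x$. Put $\gamma=\sigma_x^2/\sigma_\epsilon^2$ and $Q=\gamma I+\Lambda$. Given $y$, the signal is normal with covariance $\sigma_x^2Q^{-1}$ and mean
\[
\hat x=\mu\bone+\gamma Q^{-1}(y-\mu\bone).
\]
Theorem \ref{thm_inv} gives the smoothing weights $\gamma Q^{-1}_{ij}$ when $n\ge p$ and $\phi_p\neq0$, and Theorem \ref{thm_bds} controls their size.

\begin{corollary}
For every $n$, every $\gamma>0$ and every stationary $\phi$ of order at most $p$,
\[
\|\gamma Q^{-1}\|_\infty\le p\{7\log(p+1)+23\}.
\]
The same bound holds for the Whittaker--Henderson smoother $\gamma(\gamma I+\nabla^T\nabla)^{-1}$, for all $n>p$ and $\gamma>0$.
\end{corollary}
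\begin{proof}
Use Theorem \ref{thm_bds} and $a_*>\gamma$. For the second claim, take $\phi(z)=(1-rz)^p$ in \eqref{ARprec} and let $r\uparrow1$.
\end{proof}

\noindent Thus errors of size at most $\varepsilon$ in the data change each smoothed value by $O\{\varepsilon p\log(p+1)\}$, however persistent the signal and however strong the noise.

Tan (2019, Section 7) studies a partially noncentered parametrization for $p=1$, with a location and a scale parameter. For the location, the latent vector is $x-\mu w$. Its conditional mean is $\gamma Q^{-1}y+\mu(\bone-\gamma Q^{-1}\bone-w)$. For any $p$, its conditional distribution is therefore free of $\mu$ exactly when $w$ equals
\[
w^{\opt}=\bone-\gamma Q^{-1}\bone=T_n(1+\gamma|\phi|^{-2})^{-1}\bone.
\]
Theorem \ref{thm_row} gives $w_i^{\opt}=1-\gamma s_i$ in closed form. Theorem \ref{thm_bds} gives $|w_i^{\opt}|\le p\{5\log(p+1)+16\}$ throughout the stationary region.

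The expression for her scale parameter carries over as $1-(\hat x-\mu\bone)^T\Lambda(\hat x-\mu\bone)/(n\sigma_x^2)$. The covariance of $\hat x$ is $\sigma_x^2\gamma\Lambda^{-1}Q^{-1}$, so this statistic has mean $1-\gamma\tr(Q^{-1})/n$ and variance $2\gamma^2\tr(Q^{-2})/n^2\le2/n$. By Theorem \ref{thm_tr}, the mean is within $2p/n$ of its limit $1-\gamma m_1$, for all stationary $\phi$ and all $\gamma>0$.

\section{Conclusion}
The Chebyshev formula for almost Toeplitz tridiagonal matrices extends to symmetric band matrices with arbitrary symmetric $p\times p$ corner blocks. For ARMA signals in white noise, the worst absolute row sum of the inverse, multiplied by the minimum of the symbol, has order $p\log p$. For AR signals we have placed it between constant multiples of $p$ and $p\log p$, and we have not determined its exact order.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
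\item Asplund, E. (1959). Inverses of matrices $\{a_{ij}\}$ which satisfy $a_{ij}=0$ for $j>i+p$. \emph{Math. Scand.} 7, 57--60.
\item B\"ottcher, A., L. Fukshansky, S. R. Garcia and H. Maharaj (2015). Toeplitz determinants with perturbations in the corners. \emph{J. Funct. Anal.} 268. arXiv:1406.7594.
\item Boyd, S. and J. Doyle (1987). Comparison of peak and RMS gains for discrete-time systems. \emph{Systems Control Lett.} 9, 1--6.
\item Cobanera, E., A. Alase, G. Ortiz and L. Viola (2017). Exact solution of corner-modified banded block-Toeplitz eigensystems. \emph{J. Phys. A} 50. arXiv:1612.05567.
\item Cornea-Madeira, A. (2017). The explicit formula for the Hodrick--Prescott filter in a finite sample. \emph{Rev. Econ. Stat.} 99, 314--318.
\item de Jong, R. M. and N. Sakarya (2016). The econometrics of the Hodrick--Prescott filter. \emph{Rev. Econ. Stat.} 98, 310--317.
\item Demko, S., W. F. Moss and P. W. Smith (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
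\item Denisov, S. (2016). On the size of the polynomials orthonormal on the unit circle with respect to a measure which is a sum of the Lebesgue measure and $p$ point masses. \emph{Proc. Amer. Math. Soc.} 144.
\item Dow, M. (2003). Explicit inverses of Toeplitz and associated matrices. \emph{ANZIAM J.} 44, E185--E215.
\item Elouafi, M. (2014). On a relationship between Chebyshev polynomials and Toeplitz determinants. \emph{Appl. Math. Comput.} 229, 27--33.
\item Encinas, A. M. and M. J. Jim\'enez (2018). Explicit inverse of nonsingular Jacobi matrices. arXiv:1807.07642.
\item Erd\'elyi, T. (2017). Inequalities for exponential sums. \emph{Sb. Math.} 208. arXiv:1602.02315.
\item Galbraith, R. F. and J. I. Galbraith (1974). On the inverses of some patterned matrices arising in the theory of stationary time series. \emph{J. Appl. Probab.} 11, 63--71.
\item Garsia, A. M. and S. Sawyer (1964). On some classes of continuous functions with convergent Fourier series. \emph{J. Math. Mech.} 13, 589--601.
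\item Good, I. J. (1961). The colleague matrix, a Chebyshev analogue of the companion matrix. \emph{Quart. J. Math.} 12, 61--68.
\item Hal\'asz, G. (1983). On the first and second main theorem in Tur\'an's theory of power sums. In \emph{Studies in Pure Mathematics}. Birkh\"auser.
\item Inoue, A. (2023). Explicit formulas for the inverses of Toeplitz matrices, with applications. \emph{Probab. Theory Related Fields} 185. arXiv:2105.01165.
\item Kurmanbek, B., Y. Erlangga and Y. Amanbek (2021). Inverse properties of a class of seven-diagonal (near) Toeplitz matrices. arXiv:2103.09868.
\item Kurmanbek, B., Y. Erlangga and Y. Amanbek (2024). Explicit inverse of symmetric, tridiagonal near Toeplitz matrices with strictly diagonally dominant Toeplitz part. arXiv:2406.01035. Part II, arXiv:2407.07654.
\item Lachance, M., E. B. Saff and R. S. Varga (1979). Inequalities for polynomials with a prescribed zero. \emph{Math. Z.} 168, 105--116.
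\item Maximenko, E. A. and M. A. Moctezuma-Salazar (2017). Cofactors and eigenvectors of banded Toeplitz matrices: Trench formulas via skew Schur polynomials. arXiv:1705.08067.
\item Tan, L. S. L. (2019). Explicit inverse of tridiagonal matrix with applications in autoregressive modelling. \emph{IMA J. Appl. Math.} 84. arXiv:1803.04516.
\item Tierz, M. (2026). Explicit finite size corrections for Toeplitz determinants and rectangular domino tilings. arXiv:2610.29844.
\item Trench, W. F. (1985). Explicit inversion formulas for Toeplitz band matrices. \emph{SIAM J. Algebraic Discrete Methods} 6, 546--554.
\item Yueh, W.-C. and S. S. Cheng (2008). Explicit eigenvalues and inverses of tridiagonal Toeplitz matrices with four perturbed corners. \emph{ANZIAM J.} 49, 361--387.
\item Zinde-Walsh, V. (1988). Some exact formulae for autoregressive moving average processes. \emph{Econometric Theory} 4, 384--402.
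\end{list}

\end{document}
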